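# An Output-Sensitive Algorithm for Minimizing Separable Convex Functions Subject to Chain Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the *generalized isotonic regression problem*: minimize $\sum_{j=1}^n C_j(x_j)$ over integers $0\le x_1\le\dots\le x_n\le U$, where each $C_j$ is convex and can be evaluated in $O(1)$ time. The best available time bound is $O(n\log U)$, due to Ahuja and Orlin. Let $x^*$ be the least optimal solution, and let $b_j$ be the number of its components that equal $x_j^*$. We give a deterministic algorithm that needs no additional input and runs in $O(\sum_j\log(2+Ub_j/n))$ time. This bound is never worse than the earlier one, and it is $O(n)$ when no value occurs more than $O(n/U)$ times in $x^*$. For every prescribed sequence of multiplicities of at most $U/4$ distinct values, we prove a matching lower bound on the number of function evaluations, even for randomized algorithms. We also show that, given a probability distribution $\pi_j$ for each variable, the problem can be solved in $O(\sum_j\log(2/\pi_j(x_j^*)))$ expected time. This last result requires a preprocessing step that is polynomial in $n$ and $U$ and does not involve the cost functions.

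## 1. INTRODUCTION

This paper concerns the problem

$$\text{Minimize }\sum_{j\in N}C_j(x_j)\tag{1a}$$

subject to

$$0\le x_1\le x_2\le\dots\le x_n\le U,\qquad x\text{ integer},\tag{1b}$$

where $N=\{1,\dots,n\}$, $U\ge1$ is an integer, and each $C_j$ is convex. Other integer bounds reduce to these by translation. Problem (1) is known as the *generalized isotonic regression problem*. It arises in order-restricted inference (Robertson, Wright, and Dykstra [1988]) and in inventory planning (Roundy [1986]).

The classical method for (1) is the Pool Adjacent Violators (PAV) algorithm of Ayer et al. [1955], which takes $O(n^2\log U)$ time for general convex costs (Stromberg [1991]; Best, Chakravarti, and Ubhaya [2000]). Ahuja and Orlin [2001] reduced the time to $O(n\log U)$ by scaling. Hochbaum and Queyranne [2003] obtained the same bound from a threshold theorem for partial orders, and Lim [2018] obtained a bound of the same form by pruning a dynamic program. Explicitly given costs can admit faster methods. For example, Kolmogorov, Pock, and Rolínek [2016] need $O(n\log\log n)$ time for piecewise linear costs with $O(1)$ breakpoints each. For arbitrary convex costs, we know of no published improvement on $O(n\log U)$.

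The scaling algorithm performs about $\log U$ phases whatever the solution is. Suppose, however, that we fit a steadily rising signal on a grid, and that the fit uses all grid values about equally often. A binary search over the whole range for every variable then seems wasteful, and we show that it can be avoided.

Let $x^*$ be the componentwise least optimal solution. We call a maximal set of indices on which $x^*$ is constant a *block*, and we denote by $b_j$ the size of the block containing $j$. Define

$$\Phi=\sum_{j\in N}\log\left(2+\frac{Ub_j}{n}\right),\qquad H=\frac1n\sum_{j\in N}\log\frac n{b_j}.$$

Thus $H$ is the entropy of the values in $x^*$. Assuming that a function evaluation takes $O(1)$ time, we prove three results.

1. A deterministic algorithm, given no information about $x^*$, solves (1) in $O(\Phi)=O(n(1+\log(U+1)-H))$ time (Theorem 1). For the rising signal above, this is linear time.

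2. For every sequence of at most $U/4$ block sizes, $\Omega(\Phi)$ evaluations are needed in the worst case, even by a randomized algorithm that is told the sizes (Theorem 2).

3. Given distributions $\pi_1,\dots,\pi_n$ on $\{0,\dots,U\}$, a randomized algorithm solves (1) exactly in $O(\sum_j\log(2/\pi_j(x_j^*)))$ expected time (Theorem 3). The distributions must first be preprocessed, in time polynomial in $n$ and $U$ and without evaluating any cost function.

The first result gains more than a constant factor when $H=(1-o(1))\log U$, which requires $U\le n^{1+o(1)}$. Some dependence on the instance is unavoidable, because Theorem 2 with a single block gives $\Omega(n\log U)$ for all $n$ and all $U\ge4$. The third result can give a gain however large $U$ is relative to $n$, and with uniform distributions it gives the earlier bound.

The third result extends to (1) the classical bound for a single weighted binary search (Mehlhorn [1975]). Related guarantees are known for sorting (Ailon et al. [2011]; Bai and Coester [2023]) and for searching (Dinitz et al. [2024]). The closest work for (1) is that of Sakaue and Oki [2022], whose warm start from a vector $y$ takes $O(1+\|x^*-y\|_\infty)$ descent steps. Theorem 3 yields $O(\sum_j\log(2+|x_j^*-y_j|))$ expected evaluations in total.

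## 2. PRELIMINARIES

This section collects the notation and the structural facts that we need. Logarithms are to base 2.

**Assumption:**

**Assumption 1.** *Evaluating $C_j$ at an integer in $[0,U]$ takes $O(1)$ time. So do adding, subtracting, or comparing function values, and the usual operations on integers of $O(\log(nU))$ bits.*

In Section 6 we also draw a random integer of this size in $O(1)$ time.

**Positions and Cuts:**

Let $d_j(t)=C_j(t+1)-C_j(t)$ for integers $0\le t<U$. Put $d_j(t)=\min\{d_j(0),-1\}$ for $t<0$, and $d_j(t)=\max\{d_j(U-1),0\}$ for $t\ge U$. Then $d_j$ is nondecreasing. We call its integer argument a *threshold*.

The *interval* $(p,q]$ consists of the indices $p+1,\dots,q$. Its *positions* are $p,\dots,q$, and those other than $p$ and $q$ are *interior*. For positions $p<q$, write $p\prec_tq$ if $\sum_{j\in(p,q]}d_j(t)\ge0$, and write $q\prec_tp$ otherwise. This is a total order, since it ranks positions by prefix sums and breaks ties by index. Moreover,

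$$p<q,\quad p\prec_tq,\quad t\le t'\quad\Longrightarrow\quad p\prec_{t'}q.\tag2$$

The *cut* $k_I(t)$ of $I=(p,q]$ is its $\prec_t$-largest position. By (2), the cut is nondecreasing in $t$. It equals $p$ for $t<0$ and $q$ for $t\ge U$. Define the integer vector $x^I$ on $I$ by

$$x^I_j\le t\iff j\le k_I(t).$$

The next lemma is the chain case of the threshold theorem of Hochbaum and Queyranne [2003].

**Lemma 1.** *The vector $x^I$ is the least optimal solution of (1) restricted to the variables in $I$. In particular, $x^*=x^N$.*

**Proof:** Feasible vectors correspond to sequences of positions $k_0\le\dots\le k_{U-1}$, where $x_j\le t$ if and only if $j\le k_t$. The cost of such a vector is
$$\sum_{j\in I}C_j(0)+\sum_{t=0}^{U-1}\ \sum_{j\in(k_t,q]}d_j(t).$$
For each $t$, the largest minimizer of the inner sum is $k_I(t)$, and these minimizers form a feasible sequence. ■

**Levels and Valleys:**

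A nonempty interval $(k_I(v-1),k_I(v)]$ is a *level* of $I$ with *value* $v$. The blocks are the levels of $N$.

**Lemma 2.** *Let $J\subseteq I$ be intervals.*

*(a) Every level of $J$ lies in a level of $I$.*

*(b) Every level of $I$ that lies in $J$ is a level of $J$ with the same value.*

**Proof:** If $k_I(t)$ is a position of $J$, then $k_J(t)=k_I(t)$. This gives (b). It also shows that no cut of $I$ is interior to a level of $J$, which gives (a). ■

A position $k$ is a *valley* if $k\prec_tp$ and $k\prec_tq$ for some threshold $t$ and some positions $p<k<q$.

**Lemma 3.** *Every valley is interior to a block.*

**Proof:** A position $k$ that is interior to no block equals $k_N(t')$ for some $t'$. If $t\ge t'$, then (2) gives $p\prec_tk$ for all $p<k$. If $t\le t'$, then (2) gives $q\prec_tk$ for all $q>k$. Hence $k$ is not a valley. ■

**Atoms and Flaws:**

Our algorithms maintain a partition of $N$ into intervals called *atoms*. An atom is either an *open* single index or a *solved* interval $A$. In the latter case $x^A$ is constant and its value is stored. Initially all atoms are open. By Lemma 2(a), if an interval $I$ is a union of atoms, then so is every level of $I$. In particular, every atom lies in a block.

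A block is *found* if it is a solved atom. Its stored value is then correct, by Lemma 2(b). An index is *pending* if its block is not found. We write $m(W)$ for the number of pending indices in $W$, and $m=m(N)$. The algorithms do not know which indices are pending.

A *flaw* is a position that is an end of an open atom, or that separates two solved atoms whose values do not strictly increase. Every flaw is adjacent to a pending index. A *run* is an interval made of solved atoms and having no interior flaw. The levels of a run are its atoms, because the concatenation of their least optimal solutions is feasible. Consequently, there are no flaws if and only if $m=0$.

Each index stores the ends and the value of its atom. The flaws are kept in a sorted doubly linked list, whose entries can be accessed from their positions.

Suppose that $L$ is a union of atoms, that $x^L$ is constant with a known value, and that $L$ is not yet a solved atom. Then all indices of $L$ are pending, and some position of $L$ is a flaw. We can therefore *pool* $L$ into one solved atom, and update the list, in $O(|L|)$ time. By Lemma 2(b), $x^L$ is constant whenever $L$ is a level of some interval.

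## 3. A LAZY MERGING PROCEDURE

We now show how to combine solutions of adjacent intervals while scanning only pending indices.

Let $T$ be a nonempty set of thresholds, given as a sorted array or as a range of integers. An interval $P$ is *$T$-ready* if we can decide whether $x_j^P\le t$ in $O(1)$ time for all $j\in P$ and $t\in T$. Two such decisions tell us whether a given position equals $k_P(t)$. A run is $T$-ready for every $T$. So is a single index $j$, because its solution is at most $t$ exactly when $d_j(t)\ge0$.

Let $I$ be the union of consecutive $T$-ready *pieces* $P_i=(a_{i-1},a_i]$, $1\le i\le s$. We call $a_1,\dots,a_{s-1}$ the *joints*. For $t\in T$, the procedure in Figure 1 finds a piece whose cut is the cut of $I$. It never computes the cuts $k$ and $k'$, and only tests positions for equality with them.

```
procedure find-cut(P_1, ..., P_s; t);
begin
  leader := 1;  let the stack be empty;
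  for i := 2 to s do
  begin
    let k and k' denote the cuts of P_leader and P_i at t;
    if k = a_{i-1} then leader := i
    else if k' ≠ a_{i-1} then
    begin
      p := left(a_{i-1});  q := a_{i-1} + 1;
      while (p ≺ q and p ≠ k) or (q ≺ p and q ≠ k') do
        if p ≺ q then p := left(p) else q := q + 1;
      if p ≺ q then leader := i;
      push (p, q] onto the stack;
    end;
  end;
  return leader;
end;
```

**Figure 1. Finding one cut.** Here $\prec$ means $\prec_t$. If the top of the stack is $(p',p]$, then left$(p)$ pops it and returns $p'$. Otherwise it returns $p-1$.

The procedure maintains the sum of $d_j(t)$ over $(p,q]$ and stores this sum with each stacked interval. We say that $j$ is *touched* when $d_j(t)$ is evaluated for inclusion in such a sum.

**Lemma 4.** *The procedure find-cut returns an $i$ with $k_{P_i}(t)=k_I(t)$. It takes $O(s+\tau)$ time, where $\tau$ is the number of touched indices. The touched indices form a union of intervals, each of which lies in one block and has a joint in its interior.*

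**Proof:** We show that the following statements hold at the start of iteration $i$.

(i) The position $k$ is the $\prec_t$-largest among $a_0,\dots,a_{i-1}$.

(ii) The stacked intervals are disjoint, are ordered from left to right, and lie in $(a_0,a_{i-1}]$. Each has a joint in its interior.

(iii) Every interior position of a stacked interval has a $\prec_t$-larger position of $I$ on each side.

These hold for $i=2$, and they are clearly preserved if $k$ or $k'$ equals $a_{i-1}$.

Otherwise $k<a_{i-1}<k'$, and $a_{i-1}$ is $\prec_t$-smaller than both $k$ and $k'$. By (i) and (iii), $k$ is not interior to a stacked interval, so $p$ never jumps past $k$. When $p$ moves, its old position is $\prec_t$-smaller than $k$ on its left and $q$ on its right. When $q$ moves, its old position is $\prec_t$-smaller than $p$ on its left and $k'$ on its right. This proves (iii) for the new interval, and (ii) is immediate.

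The loop ends either with $k=p\prec_tq$, which implies $k\prec_tk'$, or with $k'=q\prec_tp$, which implies $k'\prec_tk$. Hence (i) is preserved.

Each pointer movement touches a new index or pops an interval, and there are fewer than $s$ pushes. This gives the time bound. The touched indices are those in the final stack, so the last assertion follows from (ii), (iii), and Lemma 3. ■

We handle all thresholds in $T$ by the standard recursion for monotone matrices (see Aggarwal et al. [1987]). Apply find-cut to the median $t$ of $T$, and suppose that it returns $i$. Assign $t$ to $P_i$. Recurse on $P_1,\dots,P_i$ with the smaller thresholds, and on $P_i,\dots,P_s$ with the larger ones. A call with no thresholds does nothing, and a call with a single piece assigns its whole range of thresholds to that piece. We call this procedure *merge*.

**Lemma 5.** *The procedure merge makes $I$ $T$-ready in $O((s+\tau)\log(2|T|))$ time, where $\tau$ is the number of distinct indices touched.*

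**Proof:** Since cuts are monotone, $k_I(t)$ is a position of the union of the pieces in every call that receives $t$. It is therefore the cut of that union. Thus a threshold $t$ assigned to $P_i$ satisfies $k_I(t)=k_{P_i}(t)$.

The assignment is monotone, so we can record it by two dividing points in $T$ for each piece. Let $j\in P_i$. If $t$ is assigned to an earlier piece, then $x_j^I>t$. If it is assigned to a later piece, then $x_j^I\le t$. If it is assigned to $P_i$, then $x_j^I\le t$ exactly when $x_j^{P_i}\le t$. Hence $I$ is $T$-ready.

At a fixed depth of the recursion, the calls have disjoint sets of joints. Each piece therefore occurs in at most two calls having more than one piece. By Lemma 4, each depth takes $O(s+\tau)$ time. ■

The *core* of an interval $W$ is the union of the atoms contained in $W$. The procedure *refine*$(W,T)$ does nothing if the core $I$ is empty, and otherwise performs three steps.

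1. Split $I$ at its flaws into runs and open atoms, and merge these pieces.
2. Consider the first index $j$ of each piece in turn, skipping it if it belongs to a level already listed. By binary search in $T$, determine whether $x_j^I$ is a value $v$ with $v-1,v\in T$. If so, trace its level in both directions, atom by atom, and list that level.
3. Pool every listed level that is not already a solved atom.

**Lemma 6.** *Given the flaws in $W$, refine$(W,T)$ takes $O((1+m(W))\log(2|T|))$ time. Afterwards, every block $B\subseteq W$ whose value $v$ satisfies $v-1,v\in T$ is found.*

**Proof:** There are at most $1+2m(W)$ pieces. By Lemma 4, the block of a touched index has an end of an atom in its interior, so the index is pending. Lemma 5 now bounds Step 1. A listed level either is a single solved atom, traced in $O(1)$ time, or consists of pending indices. This bounds Steps 2 and 3.

The block $B$ lies in $I$, and it is a level of $I$ by Lemma 2(b). If it contains the first index of a piece, it is listed. Otherwise it lies inside a run, is a level of that run, and so is already a solved atom. ■

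## 4. AN OUTPUT-SENSITIVE APPROACH FOR THE GENERALIZED ISOTONIC REGRESSION PROBLEM

Our algorithm, shown in Figure 2, performs a sequence of sweeps governed by a parameter $R$. A sweep divides $N$ into windows and maintains an estimate $c$ of the solution in the current window. It looks only for values near $c$, and then corrects $c$ by a fixed step. A large block can mislead the estimate, but the fixed step keeps the damage proportional to the size of that block.

Squaring a parameter between rounds is a device from output-sensitive geometry (Chan [1996]). Afshani, Barbay, and Chan [2017] combine it with the removal of resolved input to obtain entropy bounds. The update of $c$ resembles the quantile tracker of Ma, Muthukrishnan, and Sandler [2013].

```
algorithm adaptive PAV;
begin
  make every index an open atom;
  λ := ⌈n/U⌉;  R := 1 + ⌈U/n⌉;
  while there is a flaw do begin sweep(R);  R := R² end;
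  output the values of the atoms;
end;

procedure sweep(R);
begin
  w := R²λ;  G := R⁴;  c := 0;
  divide N into windows of w indices (the last may be shorter);
  for each window W = (p, q], from left to right, do
  begin
    let I be the core of W;  j := p + ⌈(q - p)/2⌉;
    refine(W, {c - 2G - 1, ..., c + 2G});
    if j ∈ I and x^I_j > c + G then c := c + G
    else if j ∈ I and x^I_j < c - G then c := c - G;
  end;
end;
```

**Figure 2. The adaptive PAV algorithm.** The two comparisons involving $x_j^I$ are answered just after Step 1 of refine.

Let $M(R)$ be the number of indices $j$ with $b_j>R\lambda$.

**Lemma 7.** *A sweep that starts with $m\ge1$ pending indices takes $O((m+n/R)\log R)$ time. It leaves at most $5M(R)+7n/R$ indices pending.*

**Proof:** There are at most $1+n/R$ windows, and one pass through the list distributes the flaws among them. Each window uses $4R^4+2$ thresholds. The time bound follows from Lemma 6.

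Let $Z$ be the total size of the blocks that meet more than one window. There are fewer than $n/w$ boundaries between windows, so
$$Z\le M(R)+R\lambda n/w=M(R)+n/R.$$

For the $i$th window, let $y_i$ be the value of $x^*$ at its middle index $j$, and let $c_i$ be the value of $c$ when the window is reached. We distinguish three kinds of exceptional windows.

A window is *misleading* if the block of its middle index meets another window. That block then covers at least half of the window. Thus misleading windows have total size at most $2Z$, and at most $2Z/w$ of them precede the last window. In a window that is not misleading, $j\in I$ and $x_j^I=y_i$, by Lemma 2(b).

A window is *far* if it is not misleading and $|c_i-y_i|>G$. Processing a far window decreases $|c-y_i|$ by $G$. Processing a misleading window increases this distance by at most $G$, and other windows do not change it. Put $y_0=0$. Replacing $y_{i-1}$ by $y_i$ increases the distance by at most $y_i-y_{i-1}$, and these increments sum to at most $U$. The distance starts at zero and is nonnegative after the last far window. Hence there are at most $U/G+2Z/w$ far windows.

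A window is *wide* if $x^*$ varies by more than $G$ over it. There are at most $U/G$ wide windows.

In every other window, all values of $x^*$ lie in $[c_i-2G,c_i+2G]$. By Lemma 6, every block contained in such a window is found. The number of indices left pending is therefore at most
$$Z+2Z+w\left(\frac{2U}G+\frac{2Z}w\right)=5Z+\frac{2wU}G.$$
Finally, $R\ge1+U/n$ gives $wU/G=\lambda U/R^2\le(n+U)/R^2\le n/R$. ■

We now add up the costs of the sweeps. Let $R_0,R_1,\dots$ be the successive values of $R$. By Lemma 7, a sweep with $R>7n$ leaves no pending index. The algorithm therefore terminates, and its integer parameters are polynomial in $n$ and $U$. At termination there are no flaws, so the output is $x^*$.

The first sweep takes $O(n\log(2+U/n))=O(\Phi)$ time. Since $\log R_{k+1}=2\log R_k$, the remaining sweeps take time of order
$$\sum_{k\ge0}\left(M(R_k)+\frac n{R_k}\right)\log R_k.\tag3$$
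The terms $(n/R_k)\log R_k$ sum to $O(n)$. An index $j$ is counted in $M(R_k)$ only if $R_k<Ub_j/n$. Its contributions form a geometric series with sum at most $2\log(2+Ub_j/n)$. Hence (3) is $O(\Phi)$.

To express this bound through $H$, note that $\sum_j1/b_j$ is the number of blocks, which is at most $U+1$. By concavity of the logarithm,
$$\Phi\le\sum_j\log\frac{(U+1)b_j}n+\sum_j\log\left(1+\frac{2n}{(U+1)b_j}\right)\le n\bigl(\log(U+1)-H\bigr)+n\log3.$$
We have proved our main result.

**Theorem 1.** *Under Assumption 1, the adaptive PAV algorithm finds the least optimal solution of (1) deterministically in time*
$$O\Bigl(\sum_{j\in N}\log(2+Ub_j/n)\Bigr)=O\bigl(n(1+\log(U+1)-H)\bigr).$$

## 5. A MATCHING LOWER BOUND

In this section the costs can be accessed only through evaluations at integers in $[0,U]$.

Fix positive integers $n_1,\dots,n_K$ with sum $n$, where $K\le U/4$, and divide $N$ into consecutive *groups* of these sizes. Put $\ell_i=\lfloor\log(1+Un_i/(2n))\rfloor$. Then
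$$\sum_i(2^{\ell_i}+1)\le2K+U/2\le U.$$
We can thus give group $i$ a closed range of length $2^{\ell_i}$ with integer ends, so that the ranges are disjoint and appear in increasing order in $[0,U]$.

We construct random costs independently for each group. Consider a group of size $b$ with range $J_0$ of length $2^\ell$. Repeated halving of $J_0$ produces *dyadic ranges*, those of depth $h$ having length $2^{\ell-h}$. Let the tent function $\Lambda_J(z)$ be the distance from $z$ to the complement of $J$ in $\mathbb R$. Put $\gamma_h=(8b)^{\ell-h}$ and
$$\varphi(z)=3\gamma_0\operatorname{dist}(z,J_0)-\sum_{h=0}^{\ell-1}\gamma_h\sum_{J\text{ of depth }h}\Lambda_J(z).$$

Choose signs $\varepsilon_0,\dots,\varepsilon_\ell\in\{-1,1\}$ and indices $j_0,\dots,j_\ell$ of the group, all uniformly and independently. For $h<\ell$, let $J_{h+1}$ be the left half of $J_h$ if $\varepsilon_h=1$, and the right half otherwise. Define
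$$g_0(z)=\varepsilon_0b\gamma_0z,\qquad g_h=\varepsilon_{h-1}\varepsilon_hb\gamma_h\Lambda_{J_{h-1}}\quad(1\le h\le\ell),\qquad f_j=\varphi+\sum_{h:\,j_h=j}g_h.$$

**Lemma 8.** *Each $f_j$ is convex. The sum $F$ of the $f_j$ over the group has a unique minimizer, which is the left end of $J_\ell$ if $\varepsilon_\ell=1$ and the right end otherwise.*

**Proof:** Since $b\gamma_{h+1}=\gamma_h/8$, each tent of depth $h$ has a coefficient between $-9\gamma_h/8$ and $-7\gamma_h/8$ in $f_j$. The only breakpoints of $f_j$ are the integers of $J_0$.

An integer interior to $J_0$ is the midpoint of exactly one dyadic range, of some depth $h<\ell$. The slope of $f_j$ increases there by at least
$$\tfrac74\gamma_h-\tfrac94\sum_{h'>h}\gamma_{h'}\ge\left(\tfrac74-\tfrac9{28}\right)\gamma_h>1.$$
At each end of $J_0$, the slope increases by at least $3\gamma_0-\frac97\gamma_0>1$. Hence $f_j$ is convex, and the slope of $F$ increases by more than $b$ at every integer of $J_0$.

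We claim that the chord of $F$ over $J_h$ has slope $\varepsilon_hb\gamma_h$. This is clear for $h=0$. In passing from $J_h$ to $J_{h+1}$, the chord slope changes only through the term $-b\gamma_h\Lambda_{J_h}+g_{h+1}$. On $J_{h+1}$ this term has slope $-\varepsilon_hb\gamma_h+\varepsilon_{h+1}b\gamma_{h+1}$, which proves the claim.

Thus $F$ has slope $\varepsilon_\ell b$ on the unit range $J_\ell$. Its slope therefore changes from negative to positive at the stated end. ■

Let $C_j=f_j$, except that we add $-\Gamma z$ to the first function of the group and $\Gamma z$ to the last. Here $\Gamma$ is a constant that exceeds $\sum_j(\max_{[0,U]}f_j-\min_{[0,U]}f_j)$ for every outcome. This forces the optimal solution of the group to be constant, and hence equal to the minimizer of $F$. The group solutions increase from one group to the next, so together they form the unique optimal solution of (1). Its blocks are the groups.

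Consider an algorithm that is correct with probability at least $2/3$ on each of these instances.

**Lemma 9.** *The algorithm makes $\Omega(b(\ell+1))$ expected evaluations of the functions in the group.*

**Proof:** Let $D_0=\{0,\dots,U\}$. For $1\le h\le\ell+1$, let $D_h$ be the set of integers interior to $J_{h-1}$, and let $D_{\ell+2}=\emptyset$. These sets are nested, and $g_h$ vanishes on $D_0\setminus D_h$.

Fix $h\le\ell$. Condition on the random choices of the algorithm, on all other groups, and on $\varepsilon_i$ and $j_i$ for $i<h$. This determines $D_h$. It also determines the *reference execution* of the algorithm, in which $g_h,\dots,g_\ell$ are omitted from the costs.

Call an evaluation $C_j(z)$ *relevant* if $j$ is in the group and $z\in D_h$. Call it *revealing* if $j=j_i$ and $z\in D_i$ for some $i\ge h$. Revealing evaluations are relevant, and the actual and reference executions agree until a revealing evaluation is answered. A fixed evaluation is revealing with probability at most
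$$\frac1b\left(1+1+\frac12+\frac14+\cdots\right)=\frac3b.$$
Put $r=\lceil b/24\rceil$. With probability at least $7/8$, none of the first $r-1$ relevant evaluations of the reference execution is revealing.

Suppose that the reference execution has fewer than $r$ relevant evaluations. Then the two executions coincide with probability at least $7/8$. A fixed output is correct with probability at most $1/2$, because changing $\varepsilon_\ell$ changes the optimal solution. The conditional probability of failure is therefore at least $3/8$. Since the overall probability of failure is at most $1/3$, this case has probability at most $8/9$.

In the other case, consider any of the first $r$ relevant evaluations of the reference execution. It is actually made with probability at least $7/8$, and its argument lies in $D_{h+2}$ with probability at most $1/2$. Hence the expected number of evaluations in the group with argument in $D_h\setminus D_{h+2}$ is at least $\frac19\cdot\frac38\cdot r\ge b/576$.

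We sum over $h=0,\dots,\ell$ and note that each evaluation is counted at most twice. ■

Since $\log(2+Un_i/n)\le2(\ell_i+1)$, summing over the groups gives $\Omega(\Phi)$ evaluations on average over our instances. At least one instance attains the average, and we obtain the following theorem.

**Theorem 2.** *Let $n_1,\dots,n_K$ be positive integers with sum $n$, where $K\le U/4$. Suppose that a randomized algorithm, accessing the costs only by evaluation at integers, solves each instance of (1) with these block sizes with probability at least $2/3$. Then it makes $\Omega(\sum_in_i\log(2+Un_i/n))$ expected evaluations on one such instance.*

## 6. A RANDOMIZED APPROACH USING PRIOR DISTRIBUTIONS

We now suppose that a distribution $\pi_j$ on $\{0,\dots,U\}$ is supplied for each $j\in N$. Nothing is assumed about its accuracy. We replace each $\pi_j$ by its average with the uniform distribution, which at worst halves any probability. We set $\pi_j=0$ for integers $j\notin N$.

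For a block $B$ with value $v$, let $\pi(B)$ be the average of $\pi_j(v)$ over $j\in B$. The algorithm starts with open atoms and runs phases with $R=2,4,16,\dots$, squaring $R$ each time, until no flaw remains. Each phase aims to find the blocks with $\pi(B)\ge1/R$.

The new difficulty is that these blocks can have many different sizes. Merging from small windows up to large ones may then touch the same index at many scales. We use sampling to decide where the merging should start.

**Preprocessing:**

We use two shifted dyadic *grids*, following the well-known one-third trick. Their intervals of length $2^h$ are $(o_h+i2^h,\,o_h+(i+1)2^h]$ for $i\in\mathbb Z$. In the first grid, $o_h=0$. In the second, $o_h$ is the sum of $2^e$ over even $e$ with $0\le e<h$. Two intervals of the same grid are nested or disjoint.

For $h\ge2$, the ends of intervals of length $2^h$ in different grids are at least $2^h/4$ apart. Taking $4|B|\le2^h<8|B|$ shows that every block $B$ lies in an interval of one of the grids with length less than $8|B|$. We use only lengths below $8n$. In each grid, the longest intervals meeting $N$ are called *roots*, and there are at most two of them.

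Fix $R$ and one grid. A *mark* is a pair $(I,v)$ in which $I$ is a maximal grid interval satisfying
$$\sum_{j\in I}\pi_j(v)\ge\frac{|I|}{8R}.$$
Marks with the same value have disjoint intervals, so the total length of all marks is at most $8Rn$.

Delete every mark whose interval lies in the intervals of more than $R^2$ marks. The deleted intervals cover at most $8n/R$ integers, and each integer lies in at most $R^2$ of the remaining marks. Taking both grids into account gives the following property.

**Property 1.** *Apart from blocks of total size at most $16n/R$, every block $B$ with $\pi(B)\ge1/R$ lies in a remaining mark, in one of the grids, that has the same value as $B$.*

For each grid we build a forest of grid intervals, called *nodes*, starting from the roots. A node $u$ with $|u|<R^{11}$ is a leaf. Otherwise, its children are the maximal intervals among

- the grid intervals in $u$ of length $R^8$, and
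- the intervals of remaining marks in $u$ with length between $R^8$ and $|u|/R^3$.

The children partition $u$, and each has length at most $|u|/R^3$. Every integer lies in at most $R^2+2$ nodes, so
$$\sum_u|u|/R^3=O(n/R).\tag4$$

A remaining mark is *owned* by the smallest node containing its interval. Let $T(u)$ consist of $0$ and of the thresholds $v-1,v$ for all marks owned by $u$ or its ancestors. A mark owned by an internal node $u$ has length greater than $|u|/R^3$, so $u$ owns at most $R^5$ marks. It follows that $|T(u)|=O(R^7)$ at internal nodes, and $|T(u)|=O(R^{13})$ at leaves.

We build these forests for all phases up to the first with $R>\max\{16n,2(U+1)\}$. This takes time polynomial in $n$ and $U$ and uses only the distributions.

**Operations on Nodes:**

A phase processes its two forests in turn. If the roots are leaves, we only apply refine$(u,T(u))$ to each root. Assume from now on that they are internal.

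All nodes then have length at least $R^8$, and at most $16n/2^h$ of them have length $2^h$. Spending $O(R^7\log|u|)$ time at every node $u$ therefore costs $O((n/R)\log R)$ in total. We call such work *bookkeeping*.

The atoms remain fixed until the final step for the forest. There are two ways to make the core of $u$ $T(u)$-ready.

- *direct*$(u)$ performs Step 1 of refine$(u,T(u))$. It takes $O((1+m(u))\log R)$ time.
- *combine*$(u)$ merges the nonempty cores of the children of $u$ and the atoms in $u$ that lie in no child. The children must have been processed first.

After either operation, we tabulate the cuts of the core at the thresholds of the parent of $u$, and also at all thresholds of $T(u)$ if $u$ is internal. Binary search over the positions makes this bookkeeping. These tables make the children's cores ready for combine. The flaws needed by direct are distributed to the leaves beforehand, in $O(m+n/R)$ time. The indices touched by combine$(u)$ do not depend on how the children were processed.

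We say that combine$(u)$ *buries* a grandchild of $u$ if it touches every element of that grandchild. Buried nodes can be identified in time proportional to the number of grandchildren and touched indices.

**Lemma 10.** *(a) A buried node consists of pending indices and contains no whole block.*

*(b) The indices touched by combine$(u)$ are pending. At most $8|u|/R^3$ of them lie neither in a node that it buries nor in a leaf child of $u$.*

**Proof:** By Lemma 4, the block of a touched index has a joint in its interior. It is therefore not found. Nor does it lie in a child of $u$, since it would then lie in the core of that child, which is a single piece. This proves (a) and the first part of (b).

The interior of a child $u'$ contains at most two joints. By Lemma 4, each maximal interval of touched indices within $u'$ either reaches an end of $u'$ or has one of these joints in its interior. There are thus at most four such intervals. Hence at most eight children of $u'$ are touched without being buried, and each has length at most $|u'|/R^3$. Summing over the internal children $u'$ completes the proof. ■

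```
procedure process-forest;
begin
  put the roots in a queue;
  while the queue is not empty do
  begin
    remove a node u from the queue;
    if u lies in no node buried outside a trial then explore(u);
  end;
  perform the final step;
end;

procedure expand(u);
  if u is a leaf then direct(u)
  else begin direct(u') for each child u' of u;  combine(u) end;

procedure explore(u);
  if u is a leaf then direct(u) else
  begin
    choose an integer z uniformly from u;
    as a trial, expand the child of u that contains z;
    if the trial buries a node containing z then      {u stops}
    begin
      expand(u') for each child u' of u;
      add the great-grandchildren of u to the queue;
    end
    else explore(u') for each child u' of u;
    combine(u);
  end;
```

**Figure 3. Processing one forest.** A trial serves only to decide whether $u$ stops.

In the *final step* of Figure 3, we visit the internal nodes processed outside trials, from the top down. For each mark $(I,v)$ owned by such a node, we read from its table the level of its core with value $v$, if there is one. We pool this level unless it already lies in a solved atom. By Lemma 2(a), a later level lies inside an earlier one or is disjoint from it. The poolings are therefore valid and disjoint, and they take $O(m)$ time. We finish by applying refine$(u,T(u))$ to every leaf.

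**Lemma 11.** *The procedure process-forest finds every block that lies in a remaining mark of the same value. Its expected time is $O((m+n/R)\log R)$.*

**Proof:** Let $u$ own such a mark, and let $B$ be the block. If $u$ is a leaf, Lemma 6 applies. Every internal node either is processed outside a trial or lies in a buried node, and Lemma 10(a) excludes the latter for $u$. By Lemma 2(b), $B$ is a level of the core of $u$ with the same value, so the final step finds it.

We turn to the running time. Each node undergoes $O(1)$ operations, so bookkeeping is within the bound. A trial at $u$ takes a further $O((|u|/R^3)\log R)$ time, and (4) bounds the sum of these times. The explored leaves and the final step take $O((m+n/R)\log R)$ time.

For the rest of the proof, "buried" refers to operations outside trials. Let $Y$ be the total length of the buried nodes, counting nested nodes separately. By Lemma 5, Lemma 10(b), and (4), the combine operations at explored nodes take $O((Y+m+n/R)\log R)$ time.

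Let $\sigma(u)$ be the total length of the nodes that combine would bury if applied to every internal child of $u$. This number does not depend on the random choices, and an explored node $u$ stops with probability $\sigma(u)/|u|$. Whether or not it stops, combine is applied to all its internal children. Therefore
$$\mathbb E\sum_{u\text{ stops}}|u|=\mathbb E\sum_{u\text{ explored}}\sigma(u)\le\mathbb EY.\tag5$$
A stop at $u$ costs $O(|u|\log R)$ beyond bookkeeping. It thus suffices to prove that $\mathbb EY\le4m$.

Imagine that the random integer of every node is drawn in advance. When a node leaves the queue, all operations on its proper ancestors are complete. Consequently, whether a node is explored depends only on the choices at its proper ancestors. The same is true of the event that it is a maximal buried node.

Condition on this last event for a node $g$. No node inside $g$, including $g$, is then explored from the queue. Each explored node inside $g$ is reached from a parent that did not stop, so the nodes that stop inside $g$ are disjoint. The choices inside $g$ are independent of the conditioning. Hence, as in (5), the sum of $\sigma(u)$ over explored nodes $u\subseteq g$ has conditional expectation at most $|g|$.

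This sum counts every buried node at least three generations below $g$, because the great-grandparent of such a node lies inside $g$ and must have been explored. The node $g$, its children, and its grandchildren contribute at most $3|g|$ more. The buried nodes inside $g$ therefore have conditional expected total length at most $4|g|$.

The maximal buried nodes are disjoint and consist of pending indices, so their total length is at most $m$. Summing over $g$ gives $\mathbb EY\le4m$. ■

Let $M'(R)$ be the total size of the blocks with $\pi(B)<1/R$. By Property 1 and Lemma 11, a phase leaves at most $M'(R)+16n/R$ indices pending, whatever the random choices. This number is less than one when $R>\max\{16n,2(U+1)\}$, so the algorithm always terminates with $x^*$.

The first phase takes $O(n)$ expected time. Summing over the others as in (3), with $M'$ in place of $M$, gives a total expected time of
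$$O\Bigl(n+\sum_B|B|\log\frac1{\pi(B)}\Bigr).$$
The arithmetic–geometric mean inequality gives $|B|\log(1/\pi(B))\le\sum_{j\in B}\log(1/\pi_j(x_j^*))$. Returning to the original distributions adds at most $n$ to the sum, and we arrive at the following theorem.

**Theorem 3.** *Any distributions $\pi_1,\dots,\pi_n$ on $\{0,\dots,U\}$ can be preprocessed, in time polynomial in $n$ and $U$ and without reference to the costs, so that the following holds. Under Assumption 1, a randomized algorithm solves every instance of (1) exactly, in expected time*
$$O\Bigl(\sum_{j\in N}\log\frac2{\pi_j(x_j^*)}\Bigr).$$

This bound cannot be improved in general. For the instances of Section 5, taking $\pi_j$ uniform on the integers in the range of its group makes the bound $\Theta(\Phi)$.

## 7. SPECIAL CASES

We close with three consequences, all valid for arbitrary convex costs under Assumption 1.

**Solutions with Small Blocks:** Suppose that all but $O(n/\log(U+2))$ indices lie in blocks of size at most $b$. Theorem 1 then gives $O(n\log(2+bU/n))$ time, without knowledge of $b$. The time is $O(n)$ if $b=O(n/U)$, and it is $O(n\log(2+U/n))$ if $x^*$ is strictly increasing.

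**Warm Starts:** Let $y\in\{0,\dots,U\}^n$ be any guess for $x^*$, feasible or not. Take $\pi_j(v)$ proportional to $(1+|v-y_j|)^{-2}$, and note that the normalizing sum is less than 3. Preprocessing evaluates no cost function. Theorem 3 therefore bounds the total expected number of evaluations by
$$O\Bigl(\sum_{j\in N}\log(2+|x_j^*-y_j|)\Bigr)=O\left(n\log\left(2+\frac{\|x^*-y\|_1}n\right)\right).$$
The same bound holds for the expected time after preprocessing.

**Repeated Random Instances:** Suppose that instances are drawn from a fixed distribution, and that the law $\pi_j$ of each $x_j^*$ is known. No independence among the costs is required. After the $\pi_j$ have been preprocessed once, Theorem 3 gives expected time $O(n+\sum_jH_j)$ per instance, where $H_j$ is the Shannon entropy of $\pi_j$.
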